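# The minimum energy-per-bit of the many-user Gaussian MAC above the critical density

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the Gaussian multiple-access channel with $\mu n$ users, blocklength $n\to\infty$, $M$ messages per user and per-user error probability $\epsilon$. Writing $q=1-\epsilon$, we show that at every fixed spectral efficiency $\mu\log_2M>0$ the minimum energy-per-bit is
$$\frac{(qM)^{2q\mu}-1}{2q\mu\log_2M}+O(M^{-c})$$
for some $c>0$. The upper bound extends the theorem of Zadik, Polyanskiy and Thrampoulidis by letting each user map about an $\epsilon$ fraction of its messages to one full-energy codeword. For large $M$ it is strictly better than the spatially coupled bounds, even when those are combined with silencing users. The lower bound is a new non-asymptotic converse for arbitrary codes.

For every fixed $M$, we also improve the known upper bounds at high density by a factor exponential in $\mu$.

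## I. INTRODUCTION

Polyanskiy [1] asked how much energy $K=\mu n$ users need in order to send fixed-size messages over $n$ uses of the Gaussian multiple-access channel (MAC), when an $\epsilon$ fraction of the messages may be lost. Let $b^2$ be the energy allowed per codeword, let $q=1-\epsilon$, and let
$$\mathsf C(\mu,b)=\frac1{2\mu}\ln(1+\mu b^2)$$
be the sum capacity per user. Apart from a single-user bound, the known converse is Fano's inequality, $q\ln M-h(\epsilon)\le\mathsf C(\mu,b)$ [1].

Zadik, Polyanskiy and Thrampoulidis [2, Thm. 3] improved the achievability bound of [1] by combining Gordon's inequality with a Chernoff bound. The strongest later bound we know of is that of Hsieh, Rush and Venkataramanan [3], who use spatially coupled Gaussian codebooks. Kowshik [4] gave a weaker version that can be computed for large payloads. Subsequent work treats efficient coding and random activity [5], [6].

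For large $M$ at fixed spectral efficiency, the bounds of [2]–[4] all require $\ln M\le\mathsf C(\mu,b)+o(1)$. Silencing an $\epsilon$ fraction of the users replaces $\mu$ by $q\mu$. Even then, the gap to the converse is proportional to $\ln M$.

We close this gap. The boundary of the achievable region is
$$\ln(qM)=\mathsf C(q\mu,b),\tag{1}$$
up to an error exponentially small in the number of payload bits (Theorem 8). In particular, silencing users is strictly suboptimal.

To achieve (1), each user keeps about $qM$ messages and replaces the rest by a *flag*, a single codeword of full energy. Flags can be detected by treating all data as noise, so learning which users carry data costs almost no capacity. The resulting bound (Theorem 6) contains [2, Thm. 3] as the case without flags, and its proof builds on the method of [2].

For the converse (Theorem 7), we would like a genie to remove the undecoded users together with their power. This set of users is random, and conditioning on it correlates the remaining codewords. We therefore select users one at a time, which preserves a martingale structure. Running the selection in both orders shows that the cost of its randomness is covered by a surplus of selected users.

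Our second topic is high density at a fixed payload. There we beat silencing by an unbounded number of decibels (Theorem 9).

Several ingredients have precedents. Sacrificing an $\epsilon$ fraction of the messages is classical under an average power constraint, where they are mapped to zero [7]. Decoding only a subset of users is used for fading channels in [8]. Lemma 4 uses Maurey's sampling argument [9]. Our passage from a decoder to a list decoder is in the spirit of the blowing-up lemma [10] and its semigroup counterpart [11].

*Notation:* Information is measured in nats, and $k=\ln M$. We write $H$ for entropy, $H_{\rm d}$ for differential entropy, $h$ for binary entropy, and $\phi,Q$ for the standard Gaussian density and tail. As in [2],
$$\gamma(\theta)=\phi(Q^{-1}(\theta)),\qquad \psi(b,\theta,\mu)=\Big(\sqrt{1+b^2\theta\mu}-b\mu\gamma(\theta)\Big)_+ .$$
Both $h$ and $\gamma$ are symmetric about $1/2$ and increase on $[0,1/2]$. We use the standard bounds $\gamma(y)\le y\sqrt{2\ln(1/y)}$, $h(y)\le y(1+\ln(1/y))\le2\sqrt y$, and $h(y)\le ty+e^{-t}$ for $t\ge0$.

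## II. PROOF TECHNIQUES: GAUSSIAN INEQUALITIES AND A CAUSAL GENIE

The first three lemmas are versions of known facts. The last two are the main tools of the converse.

**Lemma 1** (Gordon bound, cf. [2, Lemma 2]). *Let $Z,G_1,\dots,G_m$ be independent $\mathcal N(0,I_n)$ vectors. Let $0\le t\le m$ and $\rho=\sqrt{1+tb^2/n}$. For $x\ge0$, with probability at least $1-e^{-x^2/2}$,*
$$\min_{|T|=t}\Big\|Z+\frac b{\sqrt n}\sum_{j\in T}G_j\Big\|\ge\rho(\sqrt{n-1}-x)-\frac{bm}{\sqrt n}\gamma(t/m).$$

*Proof.* All the vectors $(1,b\mathbf 1_T/\sqrt n)$ have norm $\rho$. By Gordon's inequality [12], the minimum has mean at least
$$\rho\sqrt{n-1}-\frac b{\sqrt n}\,\mathbb E\max_{|T|=t}\sum_{j\in T}g_j,$$
where the $g_j$ are independent standard Gaussians. For $0<t<m$, the maximum is at most $tu+\sum_j(g_j-u)_+$, whose mean at $u=Q^{-1}(t/m)$ is $m\gamma(t/m)$. For $t\in\{0,m\}$ the maximum has mean zero. The minimum is $\rho$-Lipschitz in the Gaussian entries, so Gaussian concentration finishes the proof. ∎

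**Lemma 2** (Selection bound, cf. [13]). *Let $G\sim\mathcal N(0,I_n)$ be independent of a finite family $(u_i)$ of bounded random vectors. For any random index $J$,*
$$\mathbb E\big[\langle G,u_J\rangle-\tfrac12\|u_J\|^2\big]\le H(J).$$

*Proof.* We have
$$\langle G,u_J\rangle-\tfrac12\|u_J\|^2+\ln P_J(J)\le\ln\sum_iP_J(i)e^{\langle G,u_i\rangle-\|u_i\|^2/2}.$$
The sum has mean one, so the claim follows from Jensen's inequality. ∎

For the rest of this section, fix $\alpha\in(0,1)$ and write $Z=Z_0+Z_1$, where $Z_0\sim\mathcal N(0,(1-\alpha)I_n)$ and $Z_1\sim\mathcal N(0,\alpha I_n)$ are independent.

**Lemma 3** (Smoothing). *Let $f(z)=\mathbb E\chi(z+Z_1)$ for a measurable $\chi:\mathbb R^n\to[0,1]$. Let $Z_0'$ be an independent copy of $Z_0$. For $\ell>0$,*
$$\mathbb P\big[f(Z_0)\ge e^{-\ell/4},\ f(Z_0')<e^{-\ell}\big]\le e^{-\alpha\ell/8}.$$

*Proof.* Unless $f$ is constant, it is smooth with values in $(0,1)$. Then $\nabla\ln f(z)=w/\alpha$, where $w=\mathbb E[Z_1\chi(z+Z_1)]/f(z)$. Jensen's inequality gives $e^{\langle u,w\rangle}\le e^{\alpha\|u\|^2/2}/f(z)$ for all $u$. Taking $u=w/\alpha$ yields the gradient estimate (cf. [14])
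$$\|\nabla\ln f\|^2\le(2/\alpha)\ln(1/f).$$
Thus $F=\sqrt{\ln(1/f)}$ is $(2\alpha)^{-1/2}$-Lipschitz. The difference $F(Z_0')-F(Z_0)$ is therefore a centered, $\alpha^{-1/2}$-Lipschitz function of a standard Gaussian vector. On the stated event it exceeds $\sqrt\ell/2$, and Gaussian concentration applies. ∎

Now fix arbitrary vectors $c_{j,m}\in\mathbb R^n$ with $\|c_{j,m}\|\le b$. Let $W_1,\dots,W_K$ be uniform on $[M]$, independent of each other and of the noise. Put $\mu=K/n$ and
$$X_j=c_{j,W_j},\qquad Y=X_1+\dots+X_K+Z.\tag{2}$$

**Lemma 4** (Causal genie). *For each $j\in[K]$ and $m\in[M]$, let $\sigma_j(m)\in\{0,1\}$ be a function of $(Z_0,W_1,\dots,W_{j-1})$. Put $\sigma_j=\sigma_j(W_j)$ and $a_{jm}=\mathbb E\sigma_j(m)$. Let $a$ and $v$ be the averages over $(j,m)$ of $a_{jm}$ and $a_{jm}(1-a_{jm})$.*

*For every integer $N\ge1$ there is a finitely valued random variable $B$, which determines every $\sigma_j$ and every $W_j$ with $\sigma_j=0$, such that for all $t\ge0$*
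$$a\ln(aM)\le\frac1{2\mu}\ln\Big(1+\mu b^2\Big(a+\frac vN\Big)\Big)+(N+1)(2tv+e^{-t})+\frac{H(W|Y,B)}K.\tag{3}$$

*Proof.* Let $U_{ji}$, for $j\in[K]$ and $i\in[N]$, be uniform on $[M]$, independent of each other and of everything else. Let $B$ consist of all the $U_{ji}$, all the bits $\sigma_j(U_{ji})$, and all the pairs $B_j=(\sigma_j,(1-\sigma_j)W_j)$. Define the following function of $B$:
$$\beta_j=\frac1M\sum_ma_{jm}c_{j,m}+\frac1N\sum_{i=1}^N\big(\sigma_j(U_{ji})-a_{jU_{ji}}\big)c_{j,U_{ji}}.$$

Condition on $Z_0,Z_1$ and on all $W_{j'},U_{j'i}$ with $j'<j$. Then $\sigma_jX_j$ and $\beta_j$ are independent, and both have mean $M^{-1}\sum_m\sigma_j(m)c_{j,m}$. Hence the vectors $\sigma_jX_j-\beta_j$ are martingale differences, orthogonal to $Z$. Adding the conditional variances gives
$$\mathbb E\Big\|Z+\sum_j(\sigma_jX_j-\beta_j)\Big\|^2\le n+Kb^2(a+v/N).$$
The vector inside the norm differs from $Y$ by a function of $B$. By the maximum-entropy property of the Gaussian law,
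$$H_{\rm d}(Y|B)-H_{\rm d}(Z)\le\frac n2\ln\big(1+\mu b^2(a+v/N)\big).\tag{4}$$
Next, expand $I(W;Y|B)$ in two ways and use $H_{\rm d}(Y|W,B)=H_{\rm d}(Z)-I(Z;B|W)$. This gives
$$H_{\rm d}(Y|B)-H_{\rm d}(Z)=Kk-I(W,Z;B)-H(W|Y,B).\tag{5}$$

It remains to bound $I(W,Z;B)$. Let $a_j$ and $H_j$ be the averages over $m$ of $a_{jm}$ and $h(a_{jm})$. Then
$$H(\sigma_j|W_j)=H(\sigma_j(U_{ji})|U_{ji})=H_j.$$
Given $\sigma_j=1$, each value of $W_j$ has probability at most $1/(a_jM)$. Therefore
$$H(B_j)=H(W_j,\sigma_j)-a_jH(W_j|\sigma_j=1)\le k+H_j-a_j\ln(a_jM).$$
Since $U$ is independent of $(W,Z)$,
$$I(W,Z;B)\le H(B|U)\le\sum_j\big[k-a_j\ln(a_jM)+(N+1)H_j\big].$$
Combine this with (4) and (5). Inequality (3) follows from the convexity of $x\ln(xM)$ and from $h(x)\le2tx(1-x)+e^{-t}$. ∎

**Lemma 5** (Revealing part of the noise). *Let $T\subseteq[K]$ be any function of $(W,Z_0,Z_1)$, and let $O=(Y,T,W_{T^c})$. Then*
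$$I(W;Z_1|O)\le2H(T)+\frac{8\alpha}{1-\alpha}\big(H(T)+k\,\mathbb E|T|\big).$$

*Proof.* Among the sums $\sum_jc_{j,w_j}$ with $w_{T^c}=W_{T^c}$, let $\hat X$ be the closest to $Y$, with ties broken by a fixed rule. Put $D=\sum_jX_j-\hat X$. From $\|Z+D\|\le\|Z\|$ we get
$$\tfrac18\|D\|^2\le\langle Z,-D/2\rangle-\tfrac12\|D/2\|^2.$$
Given $W$, the vector $D$ is determined by $T$ and the minimizing $w_T$. Lemma 2 therefore gives
$$\mathbb E\|D\|^2\le8\big(H(T)+k\,\mathbb E|T|\big).\tag{6}$$

The vector $\Gamma=(Z_1-\alpha Z)/\sqrt{\alpha(1-\alpha)}$ is standard Gaussian and independent of $(W,Z)$. With $\kappa=\sqrt{\alpha/(1-\alpha)}$,
$$Z_1-\alpha(Y-\hat X)=\sqrt{\alpha(1-\alpha)}\,(\Gamma-\kappa D).$$
Here $Y-\hat X$ is a function of $O$, and $D$ is a function of $(W,Z,T)$. Hence
$$I(W;Z_1|O)\le H_{\rm d}(\Gamma-\kappa D)-H_{\rm d}(\Gamma|W,Z,T)\le\tfrac12\big(\mathbb E\|\Gamma-\kappa D\|^2-n\big)+H(T).$$
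Lemma 2 with index $T$ gives $\mathbb E\langle\Gamma,-\kappa D\rangle\le H(T)+\frac{\kappa^2}2\mathbb E\|D\|^2$. So the information is at most $2H(T)+\kappa^2\mathbb E\|D\|^2$, and (6) completes the proof. ∎

## III. MULTIPLE-ACCESS CHANNEL

### A. Problem formulation

Fix $\epsilon\in(0,1)$. An $(n,M,\epsilon,\mathcal E,K)$-code for the channel (2) consists of codewords $c_{j,m}$ and decoders $\hat W_j(Y)$ such that
$$\|c_{j,m}\|^2\le b^2=2\mathcal E\log_2M,\qquad\frac1K\sum_j\mathbb P[\hat W_j\ne W_j]\le\epsilon.$$
The minimum energy-per-bit is
$$\mathcal E^*(M,\mu,\epsilon)=\limsup_{n\to\infty}\ \inf\{\mathcal E:\text{an }(n,M,\epsilon,\mathcal E,\lfloor\mu n\rfloor)\text{-code exists}\}.$$
All our bounds also hold with $\liminf$ in place of $\limsup$.

### B. New bounds based on flags and the causal genie

**Theorem 6** (Achievability). *Fix $M,\mu,\epsilon$ and an integer $L$ with $qM<L\le M$. If $L<M$, assume $\mu\le1$. For $b>0$ put*
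$$\nu=\frac{\mu L}M,\qquad\theta_0=1-\frac{qM}L,\qquad\delta=Q\Big(\frac b{2\sqrt{1+\nu b^2}}\Big)\mathbf 1\{L<M\},\qquad\eta=h\big(\min\{2\delta,\tfrac12\}\big).$$
*Suppose that for all $\theta\in[\theta_0,1]$,*
$$\theta\nu\ln L+\nu h(\theta)+\mu\eta<\max_{0\le\lambda\le1/2}\Big\{\frac12\ln(1+2\lambda b^2\theta\nu)+\frac{\lambda\psi(b,\theta,\nu)^2}{1+2\lambda b^2\theta\nu}-\lambda\Big\}.\tag{7}$$
*Then $\mathcal E^*(M,\mu,\epsilon)\le b^2/(2\log_2M)$.*

*Remark 1.* The expression in braces is concave in $\lambda$. Its derivative at $1/2$ is nonpositive, because $\psi^2\le1+b^2\theta\nu$. Restricting to $\lambda\le1/2$ therefore loses nothing, and the case $L=M$ is exactly [2, Thm. 3].

*Proof.* *The code.* For $m\le L$, draw the $c_{j,m}$ independently from $\mathcal N(0,b^2I_n/n)$. For $m>L$, let $c_{j,m}=be_j$, where $e_j$ is the $j$th coordinate vector.

Let $A=\{j:W_j\le L\}$ be the set of users carrying data. Call a subset of $[K]$ *balanced* if its size is within $n^{2/3}$ of $\nu n$. The set $A$ is balanced with probability $1-o(1)$. We condition on any such $W$, and all the estimates below are uniform in it.

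*The decoder.* Suppose $L<M$. Over the random code, the coordinates $Y_j$, $j\le K$, are independent Gaussians with means $b\mathbf 1\{j\notin A\}$ and variance $1+|A|b^2/n$. So $\hat A=\{j\le K:Y_j<b/2\}$ satisfies $|\hat A\triangle A|\le\delta K+n^{3/4}$ with probability $1-o(1)$.

A *candidate* is a balanced set $A'$ with $|\hat A\triangle A'|\le\delta K+n^{3/4}$, together with messages $w_j'\in[L]$ for $j\in A'$. Users outside $A'$ are taken to have sent flags. If $L=M$, we allow only $A'=[K]$. The decoder outputs the candidate whose noiseless signal is closest to $Y$.

With probability $1-o(1)$, the truth is a candidate and every candidate has $A'$ in
$$\mathcal A=\{A'\text{ balanced}:|A'\triangle A|\le2\delta K+2n^{3/4}\}.$$
This family depends only on $W$, and $|\mathcal A|\le e^{n\mu\eta+o(n)}$.

*One competitor.* Fix $A'\in\mathcal A$ and $w'$. Let $T$ be the set of $j\in A$ for which $j\notin A'$ or $w_j'\ne W_j$. Put
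$$T'=A'\setminus(A\setminus T),\qquad\theta=|T|/|A|,\qquad r=|T|b^2/n,\qquad r'=|T'|b^2/n.$$
Since $|T'|-|T|=|A'|-|A|$, both $r$ and $r'$ equal $b^2\theta\nu+o(1)$. The residual of this competitor is $V_T+d-V'$, where
$$V_T=Z+\sum_{j\in T}X_j,\qquad d=b(\mathbf 1_{A'}-\mathbf 1_A),\qquad V'=\sum_{j\in T'}c_{j,w_j'}.$$
The vector $V'\sim\mathcal N(0,r'I_n)$ is independent of $Z$ and of all transmitted codewords.

Let $\mathcal G$ be the event that $\|Z\|^2\le n+o(n)$ and that
$$\|V_T\|^2\ge n\,\psi(b,|T|/|A|,\nu)^2-o(n)\quad\text{for all }T\subseteq A.$$
Lemma 1 with $x=n^{1/4}$, and a union bound over $|T|$, show that $\mathbb P[\mathcal G]\to1$ for suitable $o(n)$ terms.

Let $\lambda\in[0,1/2]$ and $\lambda'=\lambda/(1+2\lambda r')$. A Chernoff bound over $V'$ gives
$$\mathbb P\big[\mathcal G,\ \|V_T+d-V'\|\le\|Z\|\big]\le e^{\lambda n-\lambda'n\psi^2+o(n)}(1+2\lambda r')^{-n/2}\,\mathbb Ee^{-\lambda'(2\langle V_T,d\rangle+\|d\|^2)}.$$
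The last expectation equals $\exp\{\lambda'\|d\|^2(2\lambda'(1+r)-1)\}$. This is at most $e^{o(n)}$, since $2\lambda'(1+r')\le1$ and $\|d\|^2\le Kb^2$. So the probability decays with exponent at least the right side of (7).

*Union bound.* The number of competitors with a given $|T|$ is at most $\binom{|A|}{|T|}|\mathcal A|L^{|T|+o(n)}$. Its exponent is at most the left side of (7). By continuity, (7) holds with a uniform margin on $[\theta_1,1]$ for some $\theta_1<\theta_0$. Hence, with probability $1-o(1)$, the fraction of correctly decoded users is at least
$$(1-\theta_1)L/M-o(1),\qquad\text{and}\qquad(1-\theta_1)L/M>q.$$
Also, with probability $1-o(1)$, all codewords have energy at most $b^2(1+n^{-1/3})$. Some realization of the code therefore meets this energy bound with per-user error at most $\epsilon$. ∎

**Theorem 7** (Converse). *Consider any $(n,M,\epsilon,\mathcal E,K)$-code with $b>0$. Put*
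$$\mu=\frac Kn,\qquad\Lambda=\frac{b^2}{2(1+q\mu b^2)},\qquad\Delta=\ln(qM)+1-\Lambda.$$
*If $\Delta\ge1$, then*
$$\ln(qM)\le\mathsf C(q\mu,b)+\frac{10(k+1)}q\exp\Big(-\frac{\Delta^2}{4096(k+1)}\Big).\tag{8}$$

*Proof.* Choose
$$\ell=\frac\Delta4,\quad\alpha=\frac\Delta{128(k+1)},\quad N=\Big\lceil\frac{4\Lambda}\Delta\Big\rceil,\quad t=\frac{\Delta^2}{32(k+1)},\quad\zeta=e^{-\alpha\ell/8}.$$
Then $\zeta$ is the exponential in (8). Since $\Lambda+\Delta\le k+1$,
$$N+1\le\frac{4(k+1)}\Delta,\qquad t\le\frac\Delta{32},\qquad\frac\Lambda N+2t(N+1)\le\frac\Delta2,\qquad\max\{e^{-t},e^{-\ell/4}\}\le\zeta.\tag{9}$$

*Step 1: the selection.* Let $S_j=Z_0+X_1+\dots+X_j$. For $y\in\mathbb R^n$, define a probability vector on $[M]$ by
$$F_j(m|y)=\mathbb P\big[\hat W_j(y+X_{j+1}+\dots+X_K+Z_1)=m\big].$$
Set $\sigma_j(m)=\mathbf 1\{F_j(m|S_{j-1}+c_{j,m})\ge e^{-\ell}\}$, and define $\sigma_j,a_{jm},a,v$ as in Lemma 4.

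The variable $f_j=F_j(W_j|S_j)$ is the conditional probability that $\hat W_j=W_j$ given $(Z_0,W_1,\dots,W_j)$. Thus
$$\sigma_j=\mathbf 1\{f_j\ge e^{-\ell}\},\qquad\mathbb P[\hat W_j=W_j,\ f_j<x]\le x\quad(x>0).\tag{10}$$
Define $f_j',a_{jm}',a',v'$ in the same way, with the users taken in reverse order.

*Step 2: one of the two orders has a surplus.* Let $f_j''$ be $f_j'$ with $Z_0$ replaced by an independent copy. Given $W_j,\dots,W_K$, the variable $f_j'$ is a function of $Z_0$ of the form in Lemma 3. Using (10) for both orders, and then that lemma,
$$\begin{aligned}\mathbb P[\hat W_j=W_j]&\le\mathbb P[f_j\ge e^{-\ell},\ f_j'\ge e^{-\ell/4}]+2\zeta\\&\le\mathbb P[f_j\ge e^{-\ell},\ f_j''\ge e^{-\ell}]+3\zeta.\end{aligned}$$
Given $W_j$, the variables $f_j$ and $f_j''$ are independent, because they involve disjoint sets of other users and independent noises. The last probability is therefore $M^{-1}\sum_ma_{jm}a_{jm}'$.

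The average of $a_{jm}^2$ is $a-v$. Averaging over $j$ and using $2xy\le x^2+y^2$, we obtain
$$q\le\tfrac12\big[(a-v)+(a'-v')\big]+3\zeta.$$
After reversing the order if necessary, we may assume
$$v\le a-q+3\zeta.\tag{11}$$

*Step 3: the remaining uncertainty.* Let $T=\{j:\sigma_j=1,\ \hat W_j\ne W_j\}$ and $u=\mathbb E|T|/K$. Then $H(T)\le Kh(u)$, and (10) gives
$$u\le a-q+\zeta.\tag{12}$$
Take $B$ from Lemma 4. The triple $(Y,B,T)$ determines $O=(Y,T,W_{T^c})$, so
$$H(W|Y,B)\le H(T)+I(W;Z_1|O)+H(W|O,Z_1).$$

Given $(O,Z_1)$, there are at most $e^{\ell|T|}$ possibilities for $W$. To see this, proceed from $j=K$ down to $j=1$. Once the later messages are fixed, $S_j=Y-Z_1-\sum_{i>j}X_i$ is known. For $j\in T$, the message $W_j$ lies in $\{m:F_j(m|S_j)\ge e^{-\ell}\}$, which has at most $e^\ell$ elements.

Lemma 5 and (9) now give
$$\frac{H(W|Y,B)}K\le(3+16\alpha)h(u)+(\ell+16\alpha k)u\le4h(u)+\frac{3\Delta}8u\le\frac\Delta2u+4\zeta.\tag{13}$$

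*Step 4: conclusion.* The convex function $x\ln(xM)$ has slope $\Lambda+\Delta$ at $x=q$. The concave function $\frac1{2\mu}\ln(1+\mu b^2x)$ has slope $\Lambda$ there, and value $q\mathsf C(q\mu,b)$. Replace both functions in (3) by their tangents at $q$. With (9) and (13), this gives
$$q\ln(qM)-q\mathsf C(q\mu,b)+\Delta(a-q)\le\frac\Delta2(v+u)+(N+5)\zeta.$$
By (11) and (12), the right side is at most $\Delta(a-q)+(2\Delta+N+5)\zeta$. Since $2\Delta+N+5\le10(k+1)$, inequality (8) follows. ∎

The two theorems match, which gives our main result.

**Theorem 8** (Minimum energy). *Fix $\epsilon\in(0,1)$. Put $s=\min\{1,\mu k\}$ and $b_*^2=2\mathcal E^*(M,\mu,\epsilon)\log_2M$. There are constants $c,C>0$, depending only on $\epsilon$, such that whenever $\mu\le1$ and $s^2k\ge C$,*
$$-CkM^{-cs^2}\le\mathsf C(q\mu,b_*)-\ln(qM)\le CkM^{-cs^2}+Ce^{-c/\mu}.\tag{14}$$
*In particular, if $\mu\log_2M>0$ is held fixed and $M\to\infty$, then for some $c'>0$*
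$$\mathcal E^*(M,\mu,\epsilon)=\frac{(qM)^{2q\mu}-1}{2q\mu\log_2M}+O(M^{-c'}).\tag{15}$$

*Proof.* *Lower bound.* Put $k_0=\ln(qM)$, which is at least $k/2$ when $C$ is large. We need only consider codes with $\mathsf C(q\mu,b)<k_0$. For these, the inequality $1-e^{-x}\le2x/(2+x)$ gives
$$\Lambda\le\frac{1-e^{-2q\mu k_0}}{2q\mu}\le\frac{k_0}{1+q\mu k_0}.$$
Hence $\Delta\ge1+qsk/8$. Apply Theorem 7 and let $n\to\infty$.

*Upper bound.* Let $g(\theta)=\frac1{2\nu}\ln(1+\theta\nu b^2)$. Take $\lambda=1/2$ in (7) and use $(1-x)_+^2\ge1-2x$. It then suffices to verify
$$h(\theta)+\sqrt{2g'(\theta)}\,\gamma(\theta)+\eta/q<g(\theta)-\theta\ln L\qquad(\theta_0\le\theta\le1).\tag{16}$$

We choose $c_1\le q/32$ small, then $C_1\ge2$ large, and then $C$ large, all depending only on $\epsilon$. Put
$$y_0=M^{-c_1s^2},\qquad\xi=ky_0+e^{-c_1/\mu},\qquad L=\lceil qM(1+C_1\xi/k)\rceil,\qquad R=\ln L+C_1\xi,$$
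and define $b$ by $g(1)=R$. The ratio $\xi/k\le y_0+1/k$ is arbitrarily small when $C$ is large. So we may assume
$$L\le M,\qquad k/2\le R\le2k,\qquad\theta_0\ge C_1\xi/(2k)\ge y_0,\qquad y_0\le1/2.$$

Let $P=\nu b^2$. Then $P\ge2\nu R\ge qs$, so $b^2/(1+P)\ge qs/(2\mu)$. It follows that
$$\eta\le2\sqrt{2\delta}\le2e^{-qs/(32\mu)}\le2s\xi.\tag{17}$$
The last step is immediate if $s=1$. If $s<1$, then $s/\mu=k$ and $e^{-qk/32}\le y_0\le sky_0$.

We measure the concavity of $g$ by
$$\omega=\frac{2g(1/2)}{g(1)}-1=\frac{\ln\big(1+\frac{P^2}{4(1+P)}\big)}{\ln(1+P)}\in(0,1].$$
This continuous function of $P$ is asymptotic to $P/4$ at zero and tends to $1$ at infinity. So $\omega\ge c_0s$, where $c_0>0$ depends only on $q$.

For $y\in[y_0,1/2]$ and $\rho\ge k/2$, the standard bounds on $h$ and $\gamma$ give
$$h(y)+2\sqrt\rho\,\gamma(y)\le y\rho\Big(\frac2k+2c_1s^2+4\sqrt{c_1}\,s\Big)\le\frac{\omega\rho y}4.\tag{18}$$
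The second inequality holds for small $c_1$ and large $C$. We now check (16) in two ranges.

*Case $\theta_0\le\theta\le1/2$.* Put $\rho=g(\theta)/\theta$. By concavity, $\rho\ge g'(\theta)$ and $\rho\ge(1+\omega)R$. Thus $g(\theta)-\theta\ln L\ge\omega\rho\theta/2$. By (18), the right side of (16) exceeds the first two terms on the left by at least
$$\omega\rho\theta/4\ge C_1c_0s\xi/16.$$
By (17), this is larger than $\eta/q$ when $C_1$ is large.

*Case $1/2\le\theta\le1$.* Put $y=1-\theta$. By concavity, $g'(\theta)\le2R$ and $g(\theta)-\theta R\ge\omega Ry$. So the right side of (16) is at least $\omega Ry+C_1\xi/2$. By (18) and monotonicity, the first two terms on the left total at most
$$\omega R\max\{y,y_0\}/4\le\omega Ry+\xi/2.$$
The difference is at least $(C_1-1)\xi/2$, which is again larger than $\eta/q$.

Theorem 6 now gives $b_*\le b$. Since $q\mu\le\nu$,
$$\mathsf C(q\mu,b_*)\le\frac L{qM}R\le\ln(qM)+O(\xi+k/M).$$
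As $k/M\le\xi$, this proves (14). Solving for $b_*^2$ gives (15). ∎

### C. Discussion

*a) Converse bounds:* At fixed $\mu k$, Fano's inequality gives $\mu b^2\ge M^{2q\mu}-1-o(1)$. Theorem 7 gives the same lower bound for $q\mu b^2$. The energy converse thus improves asymptotically by the factor $1/q$.

*b) Achievability bounds:* At $\theta=1$, the condition of [2, Thm. 3] reads $k<\mathsf C(\mu,b)$. The spatially coupled bound has the same limitation, as we now show.

Let $I(\tau)$ and $P_e(\tau)$ be the mutual information and the error probability of $M$ equiprobable orthogonal signals of energy $b^2$ in noise of variance $\tau$. The bound of [3] for random codebooks is $P_e(\tau_*)$, where $\tau_*$ is the largest minimizer on $[1,1+\mu b^2]$ of
$$\mathcal F(\tau)=I(\tau)+\frac1{2\mu}\Big(\ln\tau-1+\frac1\tau\Big).$$
(The framework of [3] also admits other priors. We know of no use of it with merged messages.) Since $I(\tau)\le b^2/(2\tau)$,
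$$\mathcal F(\tau_*)\le\mathcal F(1+\mu b^2)\le\mathsf C(\mu,b).\tag{19}$$

Let $M\to\infty$ with $\mu k$ tending to a positive constant, $b^2=O(k)$, and $P_e(\tau_*)$ bounded away from one. The threshold behavior of orthogonal signals forces $b^2/(2\tau_*)\ge(1-o(1))k$, and hence $I(\tau_*)=(1-o(1))k$. Then (19) implies $\liminf b^2/(2k)>1$. Along subsequences there are two cases:

- If $\tau_*\to1$, then $P_e(\tau_*)$ is exponentially small in $k$, so $I(\tau_*)=k-o(1)$.
- If $\tau_*$ stays away from $1$, the second term of $\mathcal F(\tau_*)$ is of order $k$.

In both cases (19) gives $\mathsf C(\mu,b)\ge k-o(1)$.

If some users are silenced, a fraction at least $q-1/M$ must remain active. The bounds of [2] and [3] then still require $\mathsf C(q\mu,b)\ge k-o(1)$. So does that of [4], whose region lies inside the region of [3]. Theorem 8 lowers this requirement by $\ln(1/q)$ nats, and shows that no further constant can be gained.

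*c) Range of densities:* Both error terms in (14) vanish if $M\to\infty$, $\mu\to0$ and $\mu\ge C'k^{-3/2}\sqrt{\ln k}$, for a large constant $C'$. The lower limit cannot be improved by much. For $\epsilon<1/2$, the single-user converse $b\ge Q^{-1}(1/M)+Q^{-1}(\epsilon)$ [15] gives $b_*^2/2\ge k+\Omega(\sqrt k)$. Hence (1) fails when $\mu=o(k^{-3/2})$. That range is the nearly vertical part of the tradeoff curve in [2], and we claim no improvement over [3] there.

*d) A numerical example:* Take $M=2^{100}$, $\mu=0.02$ and $\epsilon=0.1$. Condition (16) holds with $L=\lceil0.9001M\rceil$ and $b^2=617$.

| Bound | Energy-per-bit |
|---|---|
| Upper bound of [2, Thm. 3] | at least 3.750 |
| The same, with silent users | at least 3.090 |
| Upper bound of Theorem 6 | at most 3.085 |
| Main term of (15) | 3.078 |
| Fano converse | 2.742 |

At this payload, most of the gain over [2] is also available by silencing. The constants in Theorem 7 are too large to give a numerical improvement at 100 bits. Its role is to establish the asymptotic optimality of Theorem 6.

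## IV. FIXED PAYLOAD AND HIGH DENSITY

### A. Result

When $\mu$ is large there is no room for orthogonal flags. Silencing can still be beaten by letting users share a counter, as in type-based multiple access [16].

**Theorem 9** (High density). *For every $M\ge2$ and $0<\epsilon<1-1/M$,*
$$\limsup_{\mu\to\infty}\frac{\ln\mathcal E^*(M,\mu,\epsilon)}{2\mu}<R_0:=\Big(1-\frac\epsilon{1-1/M}\Big)\ln M.$$

*Proof.* A *pool* is a set of $r$ users. Each contributes $+1$ for message 1, $-1$ for message 2, and $0$ otherwise. From the sum $\Sigma$, the receiver guesses message 1 for the whole pool if $\Sigma\ge0$, and message 2 otherwise.

Let $N_i$ be the number of users in the pool holding message $i$. The expected fraction of correct guesses is
$$\frac{\mathbb E\max\{N_1,N_2\}}r=\frac1M+d_r,\qquad d_r=\frac{\mathbb E|\Sigma|}{2r}\sim\frac1{\sqrt{\pi Mr}}\quad(r\to\infty),$$
by the central limit theorem and uniform integrability.

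Fix $\epsilon'<\epsilon$, and fix $r$ so large that $1-1/M-d_r>\epsilon$. Put $x=\epsilon'/(1-1/M-d_r)$. Split the users into groups of $m=\lceil\mu\rceil$ and give each group one channel use. The fewer than $m$ leftover users are negligible as $n\to\infty$.

In each group, form $\lfloor xm/r\rfloor$ pools. In a mixed-radix number system, give each pool a digit of radix $2r+1$ and each remaining user a digit of radix $M$. A pooled user's integer is its contribution, and any other user's integer is its message. Each user transmits its integer multiplied by $\mu$ times its place value.

Distinct digit strings produce points at least $\mu$ apart. The per-user error is therefore at most $\epsilon'+2Q(\mu/2)+o(1)$, which is below $\epsilon$ for large $\mu$. The amplitudes satisfy
$$\ln b\le\mu\Big[(1-x)k+x\frac{\ln(2r+1)}r\Big]+O(\ln\mu).$$
Letting $\mu\to\infty$ and then $\epsilon'\uparrow\epsilon$, we find that the limit superior is at most
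$$k-\epsilon\,\frac{k-\ln(2r+1)/r}{1-1/M-d_r}.$$
Since $\ln(2r+1)/r=o(d_r)$, this is less than $R_0$ for large $r$. ∎

### B. Comparison to earlier bounds

Fix $M$ and let $\mu\to\infty$. The bound of [2] requires $\mathsf C(\mu,b)>k$.

For [3], the minimizer $\tau_*$ is a stationary point of $\mathcal F$. With $z=b^2/\tau_*$, this means
$$\mu z\,\mathrm{mmse}(z)=1-1/\tau_*<1,$$
where $\mathrm{mmse}(z)>0$ is the mean-square error for unit-energy orthogonal signals at signal-to-noise ratio $z$. Along subsequences, $z$ must therefore tend to $0$ or to $\infty$. In the first case the error probability tends to $1-1/M>\epsilon$. In the second, $I(\tau_*)\to k$, and (19) gives $\mathsf C(\mu,b)\ge k-o(1)$.

Now let only a fraction $p$ of the users be active. Counting lucky guesses for the silent users, we need $p+(1-p)/M\ge q$, which is equivalent to $pk\ge R_0$. Even with silencing, the energy in these bounds is therefore at least $e^{2\mu(R_0-o(1))}$. Theorem 9 improves them by a factor $e^{\Omega(\mu)}$ at every fixed payload. We do not know the exact exponent in this regime.
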